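# A One-Comparison Proof of the Grouping Effect for the Pairwise Elastic Net

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the grouping theorem of Lorbert, Eis, Kostina, Blei and Ramadge for the Pairwise Elastic Net. We perturb the estimate in one direction and complete the square. Neither the coordinatewise optimality equations nor bounds on the residual and the weights are needed. The same argument removes the hypotheses of equal signs and positive semidefiniteness, and halves one of the two constants. Two examples show that the resulting constants are optimal.

## 1 INTRODUCTION

In penalized linear regression, it is often desirable that nearly identical features receive nearly identical weights. This is the *grouping effect*. Zou & Hastie (2005) quantified it for the Elastic Net when the two weights have the same sign, and Zhou (2013) removed that restriction.

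The Pairwise Elastic Net (PEN) of Lorbert et al. (2010) lets each pair of features have its own balance between sparsity and grouping. Their main guarantee, Theorem 3.1 of that paper, is a grouping bound for this estimator. Its proof, the simplest earlier one known to us, follows Zou and Hastie and has two stages. First, two optimality equations are subtracted and solved for the difference of the weights. The result involves the unknown residual and weight vector, so a second stage bounds both by comparing the estimate with zero.

Our contribution is to replace the two stages by one perturbation. We move a little weight from one feature to the other and, at the same time, shrink all the weights. The unknown vectors then occur only in concave quadratics, and completing the square eliminates them. The original proof is already short, so the saving in lines is modest. The simplification is that optimality is used once and the preliminary estimates disappear.

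Both parts of the perturbation have precedents. Figueiredo & Nowak (2014) use transfers of weight to prove clustering for ordered weighted $\ell_1$ penalties. Completing the square in a first-order inequality to locate the residual is familiar from Lasso screening (Wang et al., 2012).

We define the estimator in §2 and prove the grouping theorem in §3. The examples in §4 show that its constants cannot be lowered.

## 2 PAIRWISE ELASTIC NET

Let $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and $\eta>0$, and let $P\in\mathbb R^{p\times p}$ be symmetric. We write $M_i$ for the $i$-th column of a matrix $M$, $e_i$ for the $i$-th standard basis vector, and $\|\cdot\|$ for the Euclidean norm. Absolute values of vectors and inequalities between vectors are taken entrywise. A PEN estimate is a minimizer of

$$L(\beta)=\|y-X\beta\|^2+\eta J(\beta),\qquad J(\beta)=|\beta|^TP|\beta|. \tag{1}$$

The data are *standardized* if $y$ and the $X_i$ have mean zero and $\|X_i\|=1$. In that case $\|X_i-X_j\|=\sqrt{2(1-\sigma_{ij})}$, where $\sigma_{ij}=X_i^TX_j$.

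The following criterion is Lemma 2.1 of Lorbert et al. (2010). We need it only for the examples in §4, but it too has a shorter proof. The tools are standard, and Jalali et al. (2015) apply them to related penalties.

**Lemma 2.1.** *$J$ is convex exactly when $P$ is positive semidefinite (PSD) and entrywise nonnegative.*

*Proof.* Suppose $P$ has both properties. Then $(|\beta|-u)^TP(|\beta|-u)\ge0$, with equality at $u=|\beta|$, so

$$J(\beta)=\max_{u\ge0}\ \big\{2(Pu)^T|\beta|-u^TPu\big\}.$$

Since $Pu\ge0$, this is a maximum of convex functions of $\beta$.

Conversely, suppose $J$ is convex. Its Hessian on the open positive orthant is $2P$, so $P$ is PSD and has a nonnegative diagonal. For $i\ne j$, the function $J(e_i+te_j)=P_{ii}+2P_{ij}|t|+P_{jj}t^2$ is even and convex in $t$. It is therefore smallest at $t=0$, which forces $P_{ij}\ge0$. □

## 3 THE GROUPING EFFECT

Lorbert et al. (2010) assume that the data are standardized, that $P$ is PSD and entrywise nonnegative, and that the estimate satisfies $\operatorname{sgn}\hat\beta_i=\operatorname{sgn}\hat\beta_j$. For $0<\zeta\le\min_kP_{kk}$ and $P^\zeta=P-\zeta I$, they prove

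$$\frac{|\hat\beta_i-\hat\beta_j|}{\|y\|}\le\frac{\|P^\zeta_i-P^\zeta_j\|}{\sqrt{\eta\zeta^3}}+\frac{\sqrt{2(1-\sigma_{ij})}}{\eta\zeta}. \tag{2}$$

The next theorem contains this result. Its proof rests on completing the square: for vectors $a,u$ and a scalar $c>0$,

$$u^T(a-cu)=\frac{\|a\|^2-\|a-2cu\|^2}{4c}\le\frac{\|a\|^2}{4c}. \tag{3}$$

**Theorem 3.1.** *Let $P$ be symmetric and entrywise nonnegative, let $0<\zeta\le\min_kP_{kk}$, and put $P^\zeta=P-\zeta I$. Every local minimizer $\hat\beta$ of $L$ satisfies, for all $i\ne j$,*

$$|\hat\beta_i-\hat\beta_j|\le\left(\frac{\|P^\zeta_i-P^\zeta_j\|}{2\sqrt{\eta\zeta^3}}+\frac{\|X_i-X_j\|}{\eta\zeta}\right)\|y\|. \tag{4}$$

*Proof.* By exchanging $i$ and $j$, and negating $y$ and $\hat\beta$, as needed, we may assume $\hat\beta_i\ge|\hat\beta_j|$. We may also assume $\hat\beta_i>0$, since otherwise both weights vanish. Write

$$r=y-X\hat\beta,\qquad b=|\hat\beta|,\qquad d=X_i-X_j,\qquad q=P^\zeta_i-P^\zeta_j .$$

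Fix $h>0$, put $v=h(e_i-e_j)$, and let $\beta(t)=\hat\beta-t(\hat\beta+v)$. For small $t>0$ we have $|\beta(t)|\le b-t(b+v)$. This is the triangle inequality in coordinate $j$ and an equality elsewhere. Since $J(\beta)=\zeta\|\beta\|^2+|\beta|^TP^\zeta|\beta|$ and $P^\zeta$ is entrywise nonnegative,

$$0\le L(\beta(t))-L(\hat\beta)\le 2t\Big[r^TX(\hat\beta+v)-\eta\zeta\,\hat\beta^T(\hat\beta+v)-\eta\,b^TP^\zeta(b+v)\Big]+O(t^2).$$

The bracket is therefore nonnegative. Using $X\hat\beta=y-r$, $\hat\beta^T\hat\beta=b^Tb$ and $b^TP^\zeta b\ge0$, and then (3), we obtain

$$\begin{aligned}
\eta\zeta h(\hat\beta_i-\hat\beta_j)&\le r^T(y+hd-r)+\eta\,b^T(-hq-\zeta b)\\
&\le \frac{\|y+hd\|^2}{4}+\frac{\eta h^2\|q\|^2}{4\zeta}.
\end{aligned}$$

Dividing by $h$ and taking the infimum over $h>0$ gives

$$\eta\zeta(\hat\beta_i-\hat\beta_j)\le\frac{y^Td}{2}+\frac{\|y\|}{2}\sqrt{\|d\|^2+\frac\eta\zeta\|q\|^2}\le\|y\|\left(\|d\|+\frac12\sqrt{\frac\eta\zeta}\,\|q\|\right),$$

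which is (4). □

For standardized data, (4) is (2) with its first term halved. Because there is no sign condition, the bound can be applied before the estimate is computed.

Dropping the PSD hypothesis also has a practical use. Lorbert et al. propose $P=I+\mathbf 1\mathbf 1^T-R$, where $\mathbf 1$ is the vector of ones and $R$ is a symmetric similarity matrix with unit diagonal and entries in $[0,1]$. This $P$ can be indefinite, in which case they shrink it toward $I$. Theorem 3.1 applies to it unchanged. Taking $\zeta=1$, every local minimizer satisfies

$$|\hat\beta_i-\hat\beta_j|\le\left(\frac{\|R_i-R_j\|}{2\sqrt\eta}+\frac{\|X_i-X_j\|}{\eta}\right)\|y\|.$$

## 4 EXAMPLES

We now show that neither constant in (4) can be lowered, even under all the hypotheses of (2). Take $p=2$ and $\zeta=1$, and let $u,w\in\mathbb R^3$ be orthonormal vectors with mean zero. In both examples $P$ is PSD and entrywise nonnegative, so $L$ is convex by Lemma 2.1. Hence any solution of

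$$(X^TX+\eta P)\hat\beta=X^Ty \tag{5}$$

with positive entries is a global minimizer, since the gradient of $L$ vanishes there.

For the first term of (4), let $X_1=X_2=y=u$ and $\eta=2$. For $0<\varepsilon<1$, equation (5) holds with

$$P=\begin{pmatrix}1&\varepsilon\\ \varepsilon&1+2\varepsilon\end{pmatrix},\qquad \hat\beta=\frac1{4+4\varepsilon-2\varepsilon^2}\begin{pmatrix}1+\varepsilon\\1-\varepsilon\end{pmatrix}.$$

The second term of (4) vanishes and $\|P_1^\zeta-P_2^\zeta\|=\sqrt2\,\varepsilon$, so (4) reads

$$\frac{\varepsilon}{2+2\varepsilon-\varepsilon^2}\le\frac\varepsilon2 .$$

The ratio of the two sides tends to $1$ as $\varepsilon\to0$.

For the second term, let $P=I$ and $\eta=1$, so that the first term vanishes. For $0<s<1$ and $c=\sqrt{1-s^2}$, set

$$X_1=cu+sw,\qquad X_2=cu-sw,\qquad y=w+(3s/c)u.$$

Adding and subtracting the two equations in (5) gives

$$\hat\beta_1+\hat\beta_2=\frac{6s}{1+2c^2},\qquad \hat\beta_1-\hat\beta_2=\frac{2s}{1+2s^2}.$$

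The sum exceeds $2s$ and the difference lies in $(0,2s)$, so both weights are positive. Now (4) reads

$$\frac{2s}{1+2s^2}\le 2s\sqrt{1+9s^2/c^2},$$

and the ratio of the two sides tends to $1$ as $s\to0$.

## 5 CONCLUSION

The grouping effect of the Pairwise Elastic Net follows from optimality along a single direction. The only property of the penalty used is that it is a Ridge term plus a quadratic form in $|\beta|$ with nonnegative coefficients. The bound therefore holds for weights of either sign and at every local minimizer, whether or not the problem is convex, and both of its constants are optimal.
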